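# Gaussian in Every Window, Yet Not Local: Limits of the Spectral Power Law in Ambient Diffusion

Claude

*Autonomous unpublished manuscript*

## Abstract

Ambient Diffusion Policy (Wei et al., 2026) trains on mismatched data at low noise, on the grounds that a spectral power law makes the optimal denoiser local. Its analysis covers Gaussians and leaves general distributions open. We show how far the claim extends.

Consider a stationary law on $\mathbb R^N$ with spectrum $|f|^{-\alpha}$, $\alpha>1$, that agrees *exactly* with the corresponding Gaussian on every window of length $N/k$. We divide the risk of its best windowed denoiser by the optimal risk. We let $N\to\infty$, at noise levels where the number of frequencies above the noise is $\omega(\log N)$ and $o(N)$.

For the Gaussian, the ratio tends to 1. For every $k>1$, we construct such a law whose ratio tends to a constant above 1 at all of these noise levels. As $k\to\infty$, the largest ratio that can hold at all of them is $(1+o(1))k^{1-1/\alpha}$. The largest ratio at one prescribed level is $(c_\alpha+o(1))k^{\alpha-1}$, with $c_\alpha$ explicit. For $\alpha=2$, these limits are $\sqrt k$ and $\pi^2k/8$. The first upper bound comes from an inequality valid for every stationary law of finite variance: averaged over noise levels, $k$ times more context is worth at most $k$ times less noise variance.

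## 1 Introduction

Robot datasets collected for different tasks often contain the same short motions. A demonstration that sorts blocks into the wrong bins still shows how to grasp a block. Wei et al. [1], building on Ambient Diffusion Omni [2], exploit this by admitting such data at low diffusion times. If the optimal denoiser reads only a short window of its input, then two distributions that agree on windows can share it.

Wei et al. trace this locality to the power-law spectrum of action data. They analyze stationary Gaussians and propose the power law as the one property behind the framework. For a Gaussian, however, the spectrum determines the entire distribution. Their analysis therefore cannot separate the role of the power law from that of Gaussianity.

Our starting observation is that distant parts of a trajectory can be uncorrelated and still carry the same information. They may repeat one motion with random signs, or they may be different encodings of one message. Neither the spectrum nor any single window reveals this redundancy, but a global denoiser can use it.

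We call a stationary law a *twin* of the Gaussian if it has the same spectrum and the same windows of length $N/k$. Apart from Theorem 1, our results concern twins as $N\to\infty$, in the noise range of Definition 2.

- **Locality on average.** Every stationary law of finite variance obeys an averaged trade-off between context and noise (Theorem 1).
- **A gap at every noise level.** No window covering a fixed fraction of the horizon, short of all of it, suffices for all twins. The factor that can be lost throughout the noise range grows as $k^{1-1/\alpha}$, with leading constant 1 (Theorem 2).
- **The worst noise level.** At a prescribed level, the worst factor grows as $c_\alpha k^{\alpha-1}$ (Theorem 3).
- **Possible risk curves.** For large $k$, twins approximate on compact sets every continuous, nonincreasing risk curve that satisfies Theorem 1 with a factor $4/\pi$ to spare (Theorem 4).
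- **Sampling.** For large $k$, finishing the reverse process with the Gaussian's denoiser can be arbitrarily worse in Wasserstein distance than stopping early (Corollary 1).

## 2 Related Work

**Locality from second-order statistics.** Lukoianov et al. [3] explain the locality of image denoisers through data covariance. Hunt et al. [4] discuss the length scale that a power law assigns to each noise level. Quantitative locality bounds are known for Gaussian data [1, 5] and for Gaussian Markov random fields [6]. Our examples match the Gaussian covariance exactly, so no argument using only the covariance can exclude them.

**Failure of local denoising.** Hu et al. [7] and Liu et al. [8] relate locality to conditional mutual information and study its breakdown at phase transitions. Xi [9] relates it to posterior correlations. Nonlocal denoisers are therefore known to exist. To our knowledge, the worst case under a prescribed spectrum and prescribed window laws has not been determined before.

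**Information theory.** Theorem 1 is a short consequence of the I-MMSE identity [10] and a concavity theorem of Payaró and Palomar [11]. The upper bound in Theorem 3 adapts Shannon's source–channel converse [12]. The constructions use soft covering [13, 14], successive refinement [15], and a localization estimate of IMS type [16]. Abrupt changes in the denoising risk of random and hierarchical codes were studied by Merhav et al. [17]. The minimum formula in Lemma 3 has the form familiar from that work and from Derrida's generalized random energy model [18]. Our contribution is to fit such codes inside a stationary law with an exact spectrum and exact window marginals, and to show that the resulting gaps meet the upper bounds.

## 3 Background

### 3.1 Global and Local Denoisers

Coordinates are indexed by $\mathbb Z_N$. A law is *stationary* if it is invariant under cyclic shifts. We describe the noise level by $s=\sigma^{-2}$ and observe
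$$Y=\sqrt s\,X+Z,\qquad X\sim p,\quad Z\sim\mathcal N(0,\mathrm{Id}).$$
This is a rescaling of the forward process $X+\sigma Z$. The optimal risk is $m_p(s)=\mathbb E\|X-\mathbb E[X\mid Y]\|^2$.

Fix a real number $k>1$. A *window* consists of $L=\lceil N/k\rceil$ cyclically consecutive coordinates. A denoiser is *local* if, for each $i$, its $i$-th output depends only on $Y$ in a fixed window containing $i$. Let $m_p^{\rm loc}(s)$ be the least risk of a local denoiser. The *locality ratio* is
$$\Gamma_p(s)=m_p^{\rm loc}(s)/m_p(s)\ge1.$$
By orthogonality, every local denoiser has mean squared distance at least $(\Gamma_p-1)m_p$ from the optimal one.

Theorem 2 of [1] instead bounds the absolute error from masking the input outside radius $L'\le N/2$ by $\alpha N\|x\|_\infty/(8L')$. That bound is independent of the noise level and never falls below $\alpha\|x\|_\infty/4$. We use a ratio because the risk itself is small at low noise.

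### 3.2 Problem Setting

Fix $\alpha>1$. Let $q=\mathcal N(0,\Sigma)$ be the stationary Gaussian with spectrum
$$S(f)=\max(1,|f|)^{-\alpha},$$
where $|f|$ is the circular distance from $f$ to $0$. A multiplicative constant in $S$ can be absorbed into $s$. We write
$$\beta=1-\frac1\alpha,\qquad a=\int_0^\infty\log(1+x^{-\alpha})\,dx=\frac{\pi}{\sin(\pi/\alpha)}.$$

**Definition 1 (Twin).** A *twin* is a stationary law with mean zero and covariance $\Sigma$ whose marginal on every window equals that of $q$.

**Definition 2 (Admissible noise).** Let $F=s^{1/\alpha}$, the frequency at which signal and noise power meet. A sequence $s=s_N$ is *admissible* if $F/\log N\to\infty$ and $F/N\to0$.

In this range, the length scale $N/F$ of the Wiener filter is a vanishing fraction of one window, and the noise still dominates most frequencies. Unless stated otherwise, limits are taken as $N\to\infty$ with $k$ and $\alpha$ fixed.

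> **Problem Statement:** How large can $\Gamma_p(s)$ be when $p$ is a twin and $s$ is admissible?

## 4 Limits of Locality

All proofs are in Appendix A. We first confirm that the Gaussian model is local in our sense.

**Proposition 1 (The Gaussian denoiser is local).** *For admissible $s$, $\Gamma_q(s)\to1$. Hence, uniformly over twins $p$,*
$$\Gamma_p(s)=(1+o(1))\,m_q(s)/m_p(s).$$

The optimal denoiser of $q$ is linear, so its risk on a twin is exactly $m_q(s)$. Thus $\Gamma_p$ also measures the cost of applying a denoiser learned from $q$ to the target $p$.

### 4.1 Stationarity Implies Locality on Average

**Theorem 1 (Trading context for noise).** *For every $N$, every stationary $p$ with finite second moments, and every $s>0$,*
$$\boxed{\ \int_0^s m_p(t)\,dt\ \ge\ \int_0^s m_p^{\rm loc}(kt)\,dt.\ }$$

On average, reading the whole trajectory is no better than reading $k$ independently noised copies of one window. This requires no assumption on the spectrum.

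### 4.2 A Gap at Every Noise Level

The next theorem shows that the power law and Gaussian windows do not remove the factor $k$.

**Theorem 2 (Persistent nonlocality).**

1. *For every $k>1$, there are a constant $\gamma>1$ and twins $p_N$ such that $\Gamma_{p_N}(s)\to\gamma$ for every admissible $s$. For any integer $j$ with $2\le j<k$, one can take*
$$\boxed{\ \gamma=j^{\,1-1/\alpha}.\ }$$
2. *For every admissible $s$ and every constant $K>k^{\alpha-1}$,*
$$\limsup_{N\to\infty}\ \sup_{p\text{ twin}}\ \inf_{t\in[s/K,\,s]}\Gamma_p(t)\ \le\ \frac1{k^{-\beta}-K^{-1/\alpha}}.$$

Letting $K\to\infty$ shows that any constant in part 1 satisfies $\gamma\le k^{1-1/\alpha}$. The two parts match as $k\to\infty$, and also as $k$ decreases to any integer $j\ge2$. Within the admissible range, lowering the noise does not shrink the gap.

### 4.3 The Worst Noise Level

A twin can concentrate its nonlocality at one noise level, and this changes the exponent.

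**Theorem 3 (Worst-case nonlocality).** *Fix an admissible $s$. Let $\Gamma^-(k)$ and $\Gamma^+(k)$ be the lower and upper limits of $\sup_{p\text{ twin}}\Gamma_p(s)$ as $N\to\infty$. Put $c_\alpha=\beta(a/\alpha)^\alpha$. Then $\Gamma^+(k)\le c_\alpha\lceil k\rceil^\alpha/k$ for every $k>1$, and*
$$\boxed{\ \Gamma^\pm(k)=(c_\alpha+o(1))\,k^{\alpha-1}\quad\text{as }k\to\infty.\ }$$
*Moreover, $\Gamma^+(k)\to1$ as $k\downarrow1$.*

The exponents fitted to robot data in [1] range from about 1.5 to 2.3. At $\alpha=2$, we have $c_\alpha=\pi^2/8$.

### 4.4 Which Risk Curves Occur

For twins, Theorem 1 gives
$$\liminf_{N\to\infty}\int_0^v\frac{m_p(ts)}{m_q(ks)}\,dt\ \ge\ \alpha v^{1/\alpha}\qquad(v>0).\tag{1}$$
For large $k$, this condition and monotonicity are nearly sufficient. Let
$$\kappa=\frac{\alpha}{\beta a}=\frac{\alpha^2\sin(\pi/\alpha)}{\pi(\alpha-1)}.$$
The inequality $\sin\pi x\le4x(1-x)$ on $[0,1]$ gives $\kappa\le4/\pi$.

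**Theorem 4 (Twins with a prescribed risk curve).** *Let $\varphi:(0,\infty)\to(0,\infty)$ be continuous and nonincreasing, with*
$$\kappa\,\alpha v^{1/\alpha}\le\int_0^v\varphi(t)\,dt<\infty\qquad\text{for all }v>0.$$
*Fix $\varepsilon>0$ and a compact set $\mathcal K\subset(0,\infty)$. For all sufficiently large $k$ and every admissible $s$, there are twins $p_N$ such that, for all large $N$,*
$$\boxed{\ \sup_{v\in\mathcal K}\Big|\frac{m_{p_N}(vs)}{m_q(ks)}-\varphi(v)\Big|\le\varepsilon.\ }$$

## 5 Constructing Twins: Method

Every example is built in two phases. Write $I_p(s)=I(X;Y)$ for the mutual information, in nats. We use the same notation with a random vector in place of its law.

### 5.1 Phase 1: Splitting the Gaussian

Fix an integer $B\ge2$. Divide $\mathbb Z_N$ into $B$ consecutive blocks of length $b=\lfloor N/B\rfloor$, followed by fewer than $B$ unused coordinates. We split $q$ exactly into independent blocks and a remainder that carries little information.

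**Lemma 1 (Block decomposition).** *For large $N$, $q$ is the law of $V^0+G$. Here $V^0$ has independent blocks with a common law $\mathcal N(0,\Lambda)$ and vanishes on the unused coordinates, and $G$ is an independent centered Gaussian. For every admissible $s$:*

1. *$I_G(s)=o(F)$.*
2. *If $\Delta(0)=0$ and $\Delta(x)$ is a Lipschitz function of $\log(1+x)$, then, summing over the eigenvalues $\mu$ of $\Lambda$,*
$$B\sum_\mu\Delta(s\mu)=2F\int_0^\infty\Delta(x^{-\alpha})\,dx+o(F).$$

### 5.2 Phase 2: Recoupling the Blocks

We may now couple the blocks in any way that a window cannot detect.

**Lemma 2 (Assembly).** *Fix $r<B$ with $(r-1)/B>1/k$. Let $V$ be a random vector on the blocks in which any $r$ cyclically consecutive blocks are independent with law $\mathcal N(0,\Lambda)$. Multiply the blocks by independent uniform signs, add an independent copy of $G$, and apply a uniform cyclic shift. For large $N$, the resulting law $p$ is a twin. It satisfies $I_p(s)=I_V(s)+o(F)$ for every admissible $s$.*

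Theorem 2 uses repeated blocks or a parity constraint. Theorems 3 and 4 use blocks that encode a common message with independent tree codes. Define
$$J(h,u)=\int_0^\infty\log\big(1+u\max(x,h)^{-\alpha}\big)\,dx,$$
so that $J(0,u)=au^{1/\alpha}$.

**Lemma 3 (Tree-coded twins).** *Fix an integer $j$ with $2\le j<k$. Fix levels $0=h_0<h_1<\dots<h_d$ and rates $0=\rho_0<\rho_1<\dots<\rho_d$, with $\rho_\ell>\alpha h_\ell/j$ for $\ell\ge1$. For every admissible $s$, there are twins $p_N$ such that*
$$\frac{I_{p_N}(us)}F\ \longrightarrow\ \Phi(u):=\min_{0\le\ell\le d}\big[\rho_\ell+J(h_\ell,u)\big]\qquad\text{for all }u>0.$$

Each block needs enough codewords to look Gaussian. Since $j$ blocks share one message, this cost is paid once for all of them, which explains the factor $1/j$ in the rate condition.

## 6 Implications for Ambient Diffusion Policy

**Mismatched data at low noise.** In the second block-sorting ablation of [1], a policy uses only target data above a switching noise level and only mismatched data below it. We consider this scheme with exact denoisers and the exact stochastic reverse process. It generates $Y$ from the noised target at level $s$, then samples from the posterior of $q$ given $Y$. Call the output law $\tilde p$. For comparison, let $\bar p$ be the law obtained by stopping at level $s$ and returning $\mathbb E_p[X\mid Y]$.

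**Corollary 1 (Switching can be worse than stopping).** *Let $j<k$ be an integer with $j^\beta>\alpha+1$, and let $p$ be the twin constructed for $\gamma=j^\beta$ in Theorem 2. At every admissible switching level,*
$$W_2(\tilde p,p)\ \ge\ \big(\sqrt{j^\beta-\alpha}-1-o(1)\big)\,W_2(\bar p,p).$$

**Contraction through noise.** The same twins show that Theorem 1 of [1] fails if Gaussianity is simply dropped. Their spectra agree with that of $q$ at all frequencies, so its bound with cutoff $\lfloor N/2\rfloor$ would make the KL divergence between the noised laws $o(F)$. Because the covariances match, that divergence equals $I_q(s)-I_p(s)$. By Eq. (7) below, it is $(1-1/\gamma+o(1))aF$.

## 7 Limitations and Future Work

The examples are asymptotic worst cases. They do not suggest that real robot data is nonlocal, and they give no numerical prediction for short action chunks. We do not treat noise levels outside the admissible range. Corollary 1 does not cover training on a mixture of $p$ and $q$ at low noise.

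The exact worst ratio for a fixed $k$ remains open. We also do not know whether the factor $\kappa$ in Theorem 4 can be replaced by 1.

## 8 Conclusion

A spectral power law does not make the optimal denoiser local, even when every window is exactly Gaussian. For large $k$ and admissible noise, the worst loss is asymptotic to $k^{1-1/\alpha}$ across all levels and to $c_\alpha k^{\alpha-1}$ at one level. A guarantee for low-noise transfer must therefore restrict long-range dependence beyond the covariance.

## Appendix A: Proofs

**Preliminaries.** All vectors have finite second moments. We use the following standard facts [10, 12].

- **(P1)** $I_p(s)=\frac12\int_0^s m_p(t)\,dt$. Both $m_p$ and $m_p^{\rm loc}$ are nonincreasing. In particular, $I_p$ is concave.
- **(P2)** If $p$ has second-moment matrix $M$, then in any orthonormal basis
$$I_p(s)\le\tfrac12\log\det(\mathrm{Id}+sM)\le\tfrac12\sum_i\log(1+sM_{ii}).$$
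For $s>0$, the first inequality is an equality exactly when $p=\mathcal N(0,M)$.
- **(P3)** For independent $V$ and $G$, $I_V\le I_{V+G}\le I_V+I_G$. This follows from the chain rule and $I(G;Y)\le I(G;Y\mid V)$.
- **(P4)** The information of a mixture of $M$ laws exceeds the weighted average of their informations by an amount in $[0,\log M]$.
- **(P5)** Let $X$ be Gaussian with covariance eigenvalues $\lambda_i$. If $I(X;\hat X)\le R$, then
$$\mathbb E\|X-\hat X\|^2\ge D(R):=\min\Big\{\sum_i\lambda_ie^{-2R_i}:R_i\ge0,\ \sum_iR_i=R\Big\}.$$
This curve is parametrized by $R=\frac12\sum_i\log_+(\lambda_i/\theta)$ and $D=\sum_i\min(\lambda_i,\theta)$.
- **(P6)** Let $A,A'$ be independent centered Gaussians, with $A'$ nondegenerate. The information density of $(A,A+A')$ has variance at most twice its mean. Indeed, after simultaneous diagonalization with signal-to-noise ratios $x_i$, the mean is $\frac12\sum\log(1+x_i)$ and the variance is $\sum x_i/(1+x_i)$.
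- **(P7)** If concave functions converge pointwise to a finite limit on an open interval, they converge locally uniformly. Their derivatives converge wherever the limit is differentiable.

For admissible $s$, Riemann sums give
$$I_q(s)\sim aF,\qquad m_q(s)=\sum_f\frac{S(f)}{1+sS(f)}\sim\frac{2a}{\alpha}\frac Fs.\tag{2}$$
Likewise, for $q$ at level $\theta=h^{-\alpha}/s$ with $h>0$ fixed, the quantities in (P5) satisfy
$$R\sim\alpha hF,\qquad D\sim\frac2\beta\,h^{1-\alpha}\frac Fs.\tag{3}$$
For all $N$ and $t$, comparison with the integral gives $I_q(t)\le\frac12\log(1+t)+at^{1/\alpha}$.

Finally, suppose $I_p(us)/F\to\Phi(u)$ for all $u>0$, with $\Phi$ differentiable at 1. Then (P1), (P7) and (2) give
$$m_p(s)/m_q(s)\to\alpha\Phi'(1)/a.\tag{4}$$

### A.1 Locality on average

**Proof of Theorem 1.** For $\mathbf t\in[0,\infty)^N$, let $\mathcal I(\mathbf t)=I\big(X;(\sqrt{t_i}X_i+Z_i)_i\big)$. Payaró and Palomar [11] show that $\mathcal I$ is concave. Its Hessian has entries $-\frac12\mathbb E[\operatorname{Cov}(X_i,X_{i'}\mid Y)^2]$, and is negative semidefinite by the Schur product theorem.

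Let $p_W$ be the marginal on a window $W$. The $N$ cyclic shifts of $(Ns/L)\mathbf 1_W$ average to $s\mathbf 1$. Concavity and stationarity therefore give
$$I_p(s)\ge I_{p_W}(Ns/L)=\frac12\int_0^s\frac NL\,m_{p_W}(Nt/L)\,dt.$$
At any noise level, some coordinate of $W$ is estimated from $Y_W$ with error at most $m_{p_W}/L$. Shifting this estimator to every coordinate shows that
$$m_p^{\rm loc}\le(N/L)\,m_{p_W}.\tag{5}$$
Since $N/L\le k$, (P1) completes the proof. ∎

The risk of a local denoiser depends only on the window marginals. So a twin has $m_p^{\rm loc}=m_q^{\rm loc}\ge m_q$. Theorem 1 and (P2) then give
$$I_q(ks)/k\le I_p(s)\le I_q(s)\qquad\text{for every twin and every }s.\tag{6}$$
Together with (2), this proves (1).

### A.2 Splitting and assembly

**Proof of Lemma 1.** Fix $\varepsilon\in(0,1)$. Choose a smooth 1-periodic function $0\le\omega\le1$, supported modulo 1 in a compact subset of $(0,1/B)$, with $B\int_0^1\omega^2>1-\varepsilon$. Put $w_n=\omega(n/N)$. For large $N$, $w$ is supported in the first block. For $0\le i<B$, let $W_i$ denote multiplication by $w$ shifted by $ib$. Then $\sum_iW_i^2\preceq\mathrm{Id}$.

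In the Fourier basis, the $(f,g)$ entry of $W_i$ has modulus $|\tilde w(f-g)|$, where $\tilde w(h)=\sum_{h'\equiv h\ (\mathrm{mod}\ N)}\hat\omega(h')$. Hence, for all $N$,
$$\sum_{h\in\mathbb Z_N}(1+|h|)^\alpha|\tilde w(h)|\le A:=\sum_{h\in\mathbb Z}(1+|h|)^\alpha|\hat\omega(h)|<\infty.$$

Let $\Pi$ project onto the frequencies $|f|\ge f_1$, where $f_1\ge1$. Put $Q_i=\Pi\Sigma^{1/2}W_i\Sigma^{-1/2}$. For $|f|\ge f_1$ and $h=f-g$, the ratio $y=\max(1,|g|)/|f|$ satisfies $|y-1|\le|h|/f_1$. Therefore
$$\Big|\sqrt{S(f)/S(g)}-1\Big|=|y^{\alpha/2}-1|\le|y^\alpha-1|\le\alpha(1+|h|)^\alpha/f_1.$$
Schur's test gives $\|Q_i-\Pi W_i\|\le\alpha A/f_1$. Thus, for every vector $v$,
$$\Big(\sum_i\|Q_iv\|^2\Big)^{1/2}\le\big(1+\sqrt B\,\alpha A/f_1\big)\|v\|.$$
Choose $f_1$, independently of $N$, so that the factor on the right is at most $(1-\varepsilon)^{-1/2}$. Substituting $v=\Sigma^{1/2}x$ yields
$$\Sigma_0:=(1-\varepsilon)\sum_iW_i\Pi\Sigma W_i\preceq\Sigma.$$
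Since $\Pi\Sigma$ is circulant, $\Sigma_0$ is block diagonal with identical blocks $\Lambda$. Take $V^0\sim\mathcal N(0,\Sigma_0)$ and $G\sim\mathcal N(0,\Sigma-\Sigma_0)$.

The Fourier diagonal of $\Sigma_0$ is
$$(\Sigma_0)_{ff}=(1-\varepsilon)B\sum_h|\tilde w(h)|^2S(f-h)\mathbf 1\{|f-h|\ge f_1\}.$$
By Parseval's identity, there is $H$ with $B\sum_{|h|\le H}|\tilde w(h)|^2\ge1-\varepsilon$ for all large $N$. Choose $f_2\ge f_1+H$, independently of $N$, so that $S(f-h)\ge(1-\varepsilon)S(f)$ whenever $|f|\ge f_2$ and $|h|\le H$. Then $(\Sigma-\Sigma_0)_{ff}\le3\varepsilon S(f)$ for $|f|\ge f_2$. The other diagonal entries are at most 1. By (P2),
$$I_G(s)\le f_2\log(1+s)+a(3\varepsilon s)^{1/\alpha}.$$
For $N\ge N_0(\varepsilon)$, this is at most $2a(3\varepsilon)^{1/\alpha}F$ simultaneously for all $F\ge\log N$. Letting $\varepsilon\to0$ slowly with $N$ proves part 1.

For part 2, let $\mu_i$ and $\lambda_i$ be the ordered eigenvalues of $\Sigma_0$ and $\Sigma$. Since $\Sigma_0\preceq\Sigma$, we have $\mu_i\le\lambda_i$. By (P3),
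$$\sum_i\big|\log(1+s\lambda_i)-\log(1+s\mu_i)\big|=2\big(I_q(s)-I_{V^0}(s)\big)\le2I_G(s)=o(F).$$
So $B\sum_\mu\Delta(s\mu)=\sum_f\Delta(sS(f))+o(F)$. After division by $F$, the last sum is a Riemann sum for $2\int_0^\infty\Delta(x^{-\alpha})\,dx$. It converges by domination with a multiple of $\log(1+x^{-\alpha})$. ∎

**Proof of Proposition 1.** Apply Lemma 1 with $B=\lceil k\rceil$, so that $b\le L$. Let $q_b$ be the marginal on one block. As in (5),
$$m_q\le m_q^{\rm loc}\le(N/b)\,m_{q_b}.$$
Integrating gives $I_q\le(N/b)I_{q_b}$. By (P3), $I_{q_b}\le I_{V^0}/B+I_G\le I_q/B+I_G$. Hence $(N/b)I_{q_b}(us)/F\to au^{1/\alpha}$ for every $u>0$. By (P7), $(N/b)m_{q_b}(s)\sim m_q(s)$, and so $m_q^{\rm loc}(s)\sim m_q(s)$. The claim for twins follows from $m_p^{\rm loc}=m_q^{\rm loc}$. ∎

**Proof of Lemma 2.** The signs make distinct blocks uncorrelated. Before the shift, the vector therefore has mean zero and covariance $\Sigma_0+\operatorname{Cov}G=\Sigma$.

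For large $N$, we have $L\le(r-1)b$. A window then meets at most $r$ blocks, and these are cyclically consecutive. Their signed contents are independent with law $\mathcal N(0,\Lambda)$. The window thus has the same law as the corresponding window of $V^0+G$.

Since $q$ is stationary, the random shift preserves both properties, and it makes $p$ stationary. Finally, $p$ is a mixture of $2^BN$ laws. By (P3), each has information between $I_V$ and $I_V+I_G$. Apply (P4), Lemma 1 and $\log N=o(F)$. ∎

### A.3 A gap at every noise level

**Proof of Theorem 2.** *Part 1.* Take $r$ and $B$ as in Lemma 2. Let $\xi\in\mathbb R^B$ be a random vector in which any $r$ cyclically consecutive coordinates are independent standard Gaussians.

For each vector $e$ of an orthonormal eigenbasis of $\Lambda$, with eigenvalue $\mu$, draw an independent copy of $\xi$. Give block $i$ the component $\sqrt\mu\,\xi_ie$. The resulting $V$ satisfies the hypothesis of Lemma 2, and $I_V(s)=\sum_\mu I_\xi(s\mu)$.

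Coordinatewise linear estimation gives $0\le I_\xi'(x)\le B/(2(1+x))$. So Lemma 1 applies with $\Delta=I_\xi$. For every admissible $s$, the assembled twin satisfies
$$I_p(s)\sim\frac{aF}\gamma,\qquad\text{where}\quad\gamma=\frac{aB}{2\int_0^\infty I_\xi(x^{-\alpha})\,dx}.\tag{7}$$
The twin does not depend on $s$, and $us$ is admissible whenever $s$ is. By (4) and Proposition 1, $\Gamma_p(s)\to\gamma$. We now make two choices of $\xi$.

*Repetition.* For $2\le j<k$, choose $r$ with $(r-1)/(jr)>1/k$ and put $B=jr$. Let $\xi$ repeat a standard Gaussian vector in $\mathbb R^r$ exactly $j$ times. Then $I_\xi(x)=\frac r2\log(1+jx)$, which gives $\gamma=j^\beta$.

*Parity.* For any $k>1$, choose $B$ with $(B-2)/B>1/k$ and put $r=B-1$. Take $U_1,\dots,U_{B-1}$ independent and uniform on $[0,1)$, and set $U_B=-\sum_{i<B}U_i\bmod1$. Let $\xi_i$ be the standard Gaussian quantile of $U_i$. Any $B-1$ coordinates are independent, but all $B$ are not. So $\xi$ has identity covariance and is not Gaussian. By (P2), $I_\xi(x)<\frac B2\log(1+x)$ for all $x>0$. Hence $\gamma>1$.

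*Part 2.* Let $g=\inf_{t\in[s/K,s]}\Gamma_p(t)$. Proposition 1 holds along every admissible sequence, and hence uniformly on this interval. So $m_p(t)\le(1+o(1))m_q(t)/g$ there. By (6) and (P1),
$$I_q(ks)/k\le I_p(s)\le I_q(s/K)+(1+o(1))I_q(s)/g.$$
Dividing by $I_q(s)$ and using (2) gives $k^{-\beta}\le K^{-1/\alpha}+1/g+o(1)$, uniformly over twins. ∎

### A.4 Tree-coded twins

**Proof of Lemma 3.** Choose $r$ with $(r-1)/(jr)>1/k$, and apply Lemma 1 with $B=jr$. We construct a coupling of $j$ copies of $\mathcal N(0,\Lambda)$.

Put $\theta_\ell=h_\ell^{-\alpha}/s$, with $\theta_0=\infty$. Let $\Lambda_\ell$ be $\Lambda$ with its eigenvalues capped at $\theta_\ell$. Let $\mathbf\Lambda_\ell$ be the direct sum of $j$ copies of $\Lambda_\ell$.

Build a tree of depth $d$ in which each node at depth $\ell-1$ has $\lceil e^{(\rho_\ell-\rho_{\ell-1})F/r}\rceil$ children. The number $M_\ell$ of nodes at depth $\ell$ satisfies $\log M_\ell=\rho_\ell F/r+O(1)$. Label each node at depth $\ell\ge1$ with an independent $\mathcal N(0,\mathbf\Lambda_{\ell-1}-\mathbf\Lambda_\ell)$ vector. Let $\mathcal C$ be the collection of labels, and let $U(z)$ be the sum of the labels from the root to node $z$.

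Choose a uniform path from the root to a leaf, and let $U_\ell$ be the value of $U$ at its node of depth $\ell$. Let $T$ be $U_d$ plus an independent $\mathcal N(0,\mathbf\Lambda_d)$ vector. Write $\nu_{\mathcal C}$ for the law of $T$ given $\mathcal C$. Without conditioning on $\mathcal C$, the vectors $U_\ell$ and $T-U_\ell$ are independent Gaussians with covariances $\mathbf\Lambda_0-\mathbf\Lambda_\ell$ and $\mathbf\Lambda_\ell$.

*Step 1: Each block is nearly Gaussian.* In this step, restrict all vectors to one block and work on the range of $\Lambda$. Let $g_\ell$ be the density of $\mathcal N(0,\Lambda_\ell)$, and put
$$P_\ell(x)=\frac1{M_\ell}\sum_{z\text{ at depth }\ell}g_\ell(x-U(z)).$$
Then $P_0=g_0$, and $P_d$ is the density of this block under $\nu_{\mathcal C}$.

Fix $\ell\ge1$ and a threshold $\tau$. Write $P_\ell=P'+P''$, where $P'(x)$ keeps the terms with $g_\ell(x-U(z))\le e^\tau g_0(x)$. Let $\mathcal C_{<\ell}$ denote the labels at depths less than $\ell$. Given these, the terms are independent and $P_\ell$ has mean $P_{\ell-1}$. Each $g_\ell(x-U(z))$ has unconditional mean $g_0(x)$, so
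$$\mathbb E\operatorname{Var}\big(P'(x)\mid\mathcal C_{<\ell}\big)\le e^\tau g_0(x)^2/M_\ell.$$
Also, $\mathbb E\int P''=\Pr(\iota>\tau)$, where $\iota=\log[g_\ell(T-U_\ell)/g_0(T)]$. Therefore
$$\mathbb E\|P_\ell-P_{\ell-1}\|_1\le(e^\tau/M_\ell)^{1/2}+2\Pr(\iota>\tau).\tag{8}$$

By $\Sigma_0\preceq\Sigma$ and (3),
$$\mathbb E\iota=\tfrac12\sum_\mu\log_+(\mu/\theta_\ell)\le(\alpha h_\ell+o(1))\frac F{jr}.$$
By (P6), $\operatorname{Var}\iota=O(F)$. Take $\tau=(\alpha h_\ell/j+\rho_\ell)F/(2r)$. Since $\rho_\ell>\alpha h_\ell/j$, both terms in (8) tend to zero, the second by Chebyshev's inequality. Summing over $\ell$ gives $\mathbb E\|P_d-g_0\|_1\to0$.

*Step 2: The information of the code.* Fix $u>0$, put $t=us$, and let $Y=\sqrt t\,T+Z$. Let $\phi$ be the density of $Z$, and let $\psi_\ell$ be that of $\mathcal N(0,\mathrm{Id}+t\mathbf\Lambda_\ell)$. Define
$$\iota_\ell=\log\frac{\phi(Z)}{\psi_\ell(Y-\sqrt t\,U_\ell)},\qquad E_N=\min_{0\le\ell\le d}\big(\log M_\ell+\mathbb E\iota_\ell\big).$$
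We have $\mathbb E\iota_\ell=\frac12\log\det(\mathrm{Id}+t\mathbf\Lambda_\ell)$. Lemma 1 with $\Delta(x)=\frac12\log(1+u\min(x,h_\ell^{-\alpha}))$ gives $r\,\mathbb E\iota_\ell=FJ(h_\ell,u)+o(F)$. Hence $rE_N/F\to\Phi(u)$. By (P6), $\operatorname{Var}\iota_\ell=O(F)$.

Given $\mathcal C$, the density of $Y$ is $P_{\mathcal C}(y)=M_d^{-1}\sum_{z\text{ leaf}}\psi_d(y-\sqrt t\,U(z))$, and
$$I_{\nu_{\mathcal C}}(t)=\mathbb E\Big[\log\frac{\phi(Z)}{P_{\mathcal C}(Y)}\,\Big|\,\mathcal C\Big].$$
Replacing $P_{\mathcal C}$ by any other density can only increase this expression. Use $M_\ell^{-1}\sum_z\psi_\ell(y-\sqrt t\,U(z))$, summed over depth $\ell$, and keep only the term on the chosen path. This gives $I_{\nu_{\mathcal C}}(t)\le\log M_\ell+\mathbb E[\iota_\ell\mid\mathcal C]$ for each $\ell$. Consequently,
$$\mathbb E\big(I_{\nu_{\mathcal C}}(t)-E_N\big)_+=O(\sqrt F).$$

For the other direction, condition on the chosen path, its labels, $T$ and $Z$. At most a fraction $1/M_\ell$ of the leaves share exactly $\ell$ edges with this path. For each such leaf, $\psi_d(Y-\sqrt t\,U(z))$ has conditional mean $\psi_\ell(Y-\sqrt t\,U_\ell)$. By Jensen's inequality,
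$$\mathbb E I_{\nu_{\mathcal C}}(t)\ge-\mathbb E\log\sum_{\ell=0}^d\frac{e^{-\iota_\ell}}{M_\ell}\ge\mathbb E\min_\ell(\log M_\ell+\iota_\ell)-\log(d+1)\ge E_N-O(\sqrt F).$$
The two bounds give $\mathbb E|I_{\nu_{\mathcal C}}(t)-E_N|=O(\sqrt F)$. Thus $rI_{\nu_{\mathcal C}}(us)/F\to\Phi(u)$ in probability.

*Step 3: Making the marginals exact.* By Step 1, there is a positive deterministic sequence $\delta\to0$ with the following property. With probability tending to 1, the total variation distances of the $j$ block marginals from $\mathcal N(0,\Lambda)$ sum to at most $\delta$.

On this event, apply a maximal coupling to each block. This produces a law $\nu'$ with exact marginals $\mathcal N(0,\Lambda)$, within total variation distance $\delta$ of $\nu_{\mathcal C}$. For some laws $\pi,\pi_1,\pi_2$, we can write
$$\nu_{\mathcal C}=(1-\delta)\pi+\delta\pi_1,\qquad\nu'=(1-\delta)\pi+\delta\pi_2.$$
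By (P4),
$$|I_{\nu'}(t)-I_{\nu_{\mathcal C}}(t)|\le\delta I_{\pi_1}(t)+\delta I_{\pi_2}(t)+\log2.$$

The second-moment matrix of $\pi_2$ is at most $1/\delta$ times that of $\nu'$. Apply (P2) in the eigenbasis of $\Lambda$ in each block:
$$\delta I_{\pi_2}(t)\le\frac\delta2\log\det(\mathrm{Id}+t\mathbf\Lambda_0/\delta)\le\delta I_q(t/\delta)=O(\delta^\beta F).$$
Similarly, $\delta I_{\pi_1}(t)\le\frac\delta2\log\det(\mathrm{Id}+tM_{\mathcal C}/\delta)$, where $M_{\mathcal C}$ is the second-moment matrix of $\nu_{\mathcal C}$. Since $\mathbb EM_{\mathcal C}=\mathbf\Lambda_0$, concavity of $\log\det$ shows that this bound has expectation $O(\delta^\beta F)$.

Hence $rI_{\nu'}(us)/F\to\Phi(u)$ in probability for each $u$. A diagonal argument selects one $\mathcal C$ for each $N$ so that convergence holds for all rational $u>0$. Monotonicity in $u$ and continuity of $\Phi$ extend it to all $u>0$.

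*Step 4: Assembly.* Take $r$ independent draws from $\nu'$. For $0\le c<r$, place draw $c$ in blocks $c,c+r,\dots,c+(j-1)r$. Any $r$ cyclically consecutive blocks come from different draws, and $I_V=rI_{\nu'}$. Lemma 2 completes the proof. ∎

### A.5 The worst noise level

**Proof of Theorem 3.** *Upper bound.* Let $p$ be a twin and put $\hat X=\mathbb E_p[X\mid Y]$. By stationarity and (6), each window $W$ satisfies
$$\mathbb E\|X_W-\hat X_W\|^2=(L/N)\,m_p(s),\qquad I(X_W;\hat X_W)\le I_q(s).$$
Cover $\mathbb Z_N$ by $k'=\lceil k\rceil$ windows. Draw $X'\sim q$, and apply the channel $X_W\mapsto\hat X_W$ to each of these windows of $X'$, conditionally independently.

The window laws agree, so the outputs together carry at most $k'I_q(s)$ information about $X'$. They reconstruct $X'$ with error at most $k'(L/N)m_p(s)$. By (P5), (2) and (3), with $h=k'a/\alpha$,
$$\frac{k'}k\,m_p(s)\ge(1-o(1))\frac2\beta h^{1-\alpha}\frac Fs.$$
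Proposition 1 and (2) now give
$$\Gamma^+(k)\le\frac{k'}k\cdot\frac{a\beta}\alpha h^{\alpha-1}=\frac{c_\alpha k'^\alpha}k.$$

*Lower bound.* Fix $\eta\in(0,1)$. Put $j=\lceil k\rceil-1$ and $h=(1-\eta)aj/\alpha$. We have
$$J(h,1)\le\int_0^\infty\max(x,h)^{-\alpha}dx=h^{1-\alpha}/\beta,$$
which tends to zero as $k\to\infty$. For large $k$, we can therefore choose $\rho$ with
$$\alpha h/j=(1-\eta)a<\rho<a-J(h,1).$$
Apply Lemma 3 with the single level $h$ and rate $\rho$. Near $u=1$, we have $\Phi(u)=\rho+J(h,u)$, so $0<\Phi'(1)\le h^{1-\alpha}/\beta$. By (4) and Proposition 1,
$$\Gamma^-(k)\ge\frac{a\beta}\alpha h^{\alpha-1}=c_\alpha\big((1-\eta)j\big)^{\alpha-1}.$$
Let $k\to\infty$ and then $\eta\to0$.

*Long windows.* For $u>1$, concavity gives $\frac12(u-1)s\,m_p(s)\ge I_p(us)-I_p(s)$. By (6) and (2), uniformly over twins,
$$\frac{m_p(s)}{m_q(s)}\ge\frac{\alpha(k^{-\beta}u^{1/\alpha}-1)}{u-1}-o(1).$$
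The main term tends to 1 as $k\downarrow1$ and then $u\downarrow1$. ∎

### A.6 Prescribed risk curves

**Proof of Theorem 4.** Put $\Psi(v)=(a/\alpha)\int_0^v\varphi$. This function is concave and continuously differentiable. The hypothesis says that $\Psi(v)\ge(\alpha/\beta)v^{1/\alpha}$.

Let $\mathcal K'\subset(0,\infty)$ be a compact interval with $\mathcal K$ in its interior, and fix $\eta>0$. Choose finitely many distinct tangent lines to $\Psi$ whose minimum is within $\eta$ of $\Psi$ on $\mathcal K'$. Write them, in order of their points of tangency, as
$$v\mapsto b_\ell+v\,h_\ell^{1-\alpha}/\beta,\qquad1\le\ell\le d.$$
Both $h_\ell$ and $b_\ell$ are strictly increasing. Each line lies above $\Psi$, and evaluating at $v=h_\ell^\alpha$ gives $b_\ell\ge\alpha h_\ell$.

Put $j=\lceil k\rceil-1$. Apply Lemma 3 with $js$ in place of $s$ and with rates $\rho_\ell=(b_\ell+1)/j$. The concave functions $\Psi_N(v)=jI_{p_N}(vs)/(js)^{1/\alpha}$ converge to
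$$\min\Big\{aj^\beta v^{1/\alpha},\ \min_{\ell\ge1}\big[b_\ell+1+jJ(h_\ell,v/j)\big]\Big\}.$$
As $j\to\infty$, the first term diverges and $jJ(h,v/j)\uparrow vh^{1-\alpha}/\beta$. By (P7), for large $k$ and then large $N$, we have $|\Psi_N-\Psi-1|\le3\eta$ on $\mathcal K'$.

The derivative of a concave function lies between its forward and backward difference quotients. Since $\Psi'$ is uniformly continuous on $\mathcal K'$, taking $\eta$ small makes $\Psi_N'$ as close as desired to $\Psi'=(a/\alpha)\varphi$, uniformly on $\mathcal K$. Finally, (P1) and (2) give
$$\Psi_N'(v)=\Big(\frac a\alpha+o(1)\Big)\frac{m_{p_N}(vs)}{m_q(js)},\qquad\frac{m_q(js)}{m_q(ks)}\to(k/j)^\beta.$$
The last factor tends to 1 as $k\to\infty$. ∎

### A.7 Switching versus stopping

**Proof of Corollary 1.** The posterior of $q$ is Gaussian. The output of the switching scheme is therefore $\tilde X=\mathbb E_q[X\mid Y]+G'$, where $G'\sim\mathcal N(0,\Sigma(\mathrm{Id}+s\Sigma)^{-1})$ is independent of $Y$. This covariance has trace $m_q(s)$ and eigenvalues at most $1/s$.

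Couple $X'\sim p$ optimally with $\tilde X$. Let $\hat X$ be the posterior mean of $X'$ under $p$, given a fresh observation at level $s$. Independence and data processing give
$$I(G';Y,\hat X)=I(G';\hat X\mid Y)\le I_p(s).$$
Regard $\hat X-\mathbb E_q[X\mid Y]$ as an estimate of $G'$. By (P5) and $e^{-2R}\ge1-2R$,
$$\mathbb E\|\tilde X-\hat X\|^2\ge m_q(s)-2I_p(s)/s=(j^\beta-\alpha+o(1))\,m_p(s),$$
where the equality uses (2), (4) and (7). Since $\mathbb E\|X'-\hat X\|^2=m_p(s)$, the triangle inequality gives
$$W_2(\tilde p,p)\ge\big(\sqrt{j^\beta-\alpha}-1-o(1)\big)\sqrt{m_p(s)}.$$
The pair $(X',\hat X)$ is a coupling of $p$ and $\bar p$, so $W_2(\bar p,p)\le\sqrt{m_p(s)}$. ∎
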